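# Online Data Poisoning Attacks Match Clairvoyant Ones: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An online poisoning attacker must alter each training point before seeing the next one, and may not know the data distribution. Experiments suggest that it still does almost as well as a clairvoyant attacker who sees the whole stream. We prove this for a broad class of gradient-type learners, including nonsmooth and nonconvex ones, and determine the worst-case loss up to constant factors. With step size $\eta$ and $d$ parameters, the loss per step is of order $(\eta d)^{1/3}$ if the distribution is known and $(\eta d\log\frac{e}{\eta d})^{1/3}$ if it is not. For smooth learners the two rates are $(\eta d)^{1/2}$ and $(\eta d)^{1/3}$. The general upper bounds come from a black-box reduction that turns any clairvoyant attack into an online one.

## 1 Problem Statement

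Most poisoning attacks are computed with the entire training set in hand. An attacker who intercepts a data stream has much less information, so a defender might hope that streaming is itself a protection. Zhang, Zhu and Lessard [1] formulated the streaming attack as a stochastic control problem. In their experiments, online attackers nearly tied a clairvoyant one. Their theory addresses a different comparison, between two online attackers of which only one knows the data distribution. It leaves open how much knowledge of the future is worth.

This paper answers that question. The table gives the worst-case excess cost per step of the best online attack over the best clairvoyant attack, under the hypotheses of Sections 3 and 5. Every entry is tight up to a constant factor, and none depends on the size or dimension of the data space.

| | Distribution known | Distribution unknown |
|---|---|---|
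| **Smooth victim** | $(\eta d)^{1/2}$ | $(\eta d)^{1/3}$ |
| **General victim** | $(\eta d)^{1/3}$ | $(\eta d\log\frac{e}{\eta d})^{1/3}$ |

We use the model of [1]. An ***environment*** emits i.i.d. points $z_t\sim P$ in a space $\mathcal Z$. An ***attacker*** replaces $z_t$ by a point $a_t$. A ***victim*** then updates its model $\theta_t\in\Theta\subset\mathbb R^d$ by
$$\theta_{t+1}=f(\theta_t,a_t)=\theta_t+\eta F(\theta_t,a_t).\tag{1}$$

- **Knowledge.** Every attacker knows $f$ and $\theta_0$. A **clairvoyant** attacker also sees the whole stream. An **online** attacker chooses $a_t$ from $z_{0:t}$ and private randomness. It is **informed** if it knows $P$, and **blind** if it has neither $P$ nor any pre-attack data.
- **Actions.** The attacker picks $a_t$ from an allowed set $A(z_t)\ni z_t$ and pays $g_{\rm per}(z_t,a_t)$. This covers label flips, feature perturbations and outright replacement.
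- **Goal.** The attacker minimizes the accumulated running cost $g(\theta_t,z_t,a_t)=\lambda g_{\rm nef}(\theta_t)+g_{\rm per}(z_t,a_t)$. The nefarious cost $g_{\rm nef}$ need not be convex.

## 2 Related Work

Poisoning was first studied for batch learners [2, 3]. Wang and Chaudhuri [4] designed **clairvoyant attacks** on online gradient descent. For **online attacks**, [1] bounds the loss from estimating $P$ in terms of $\|\hat P-P\|_1$. Margiotta et al. [5] analyze linear teacher–student models and observe numerically that tuned greedy attacks come close to clairvoyant ones. Bose et al. [6] certify robustness against online attackers. We know of no earlier general bound on the gap between online and clairvoyant poisoning of gradient learners.

A parallel line of work compares **adaptive and oblivious adversaries** in robust statistics [7, 8]. Its general equivalence is obtained by changing the learner, which must subsample its input. Here the victim is fixed, uses every point, and is sensitive to their order.

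In control, the clairvoyant value is a **perfect-information relaxation** [9]. Online stochastic convex programming [10] competes with such a benchmark, but for convex functions of a sum and without nonlinear dynamics. Fluid limits of controlled Markov processes [11] concern causal policies.

Our attack adapts **control with a guide**, due to Krasovskii and Subbotin [12]. It is related to Blackwell approachability [13] and has been used with stochastic guides [14]. Our guide anticipates its own randomness, so martingale estimates do not apply to it. We control it instead with an offset empirical process in the spirit of [15], using Maurer's contraction inequality [16]. Perturbation costs are tracked by a leaky version of a virtual queue [17]. The random directions in our lower bounds come from Feldman's construction for stochastic convex optimization [18].

## 3 A Control Formulation of Foresight

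Fix a horizon $T\le\infty$ and a discount factor $\gamma\in(0,1]$ with $\Lambda:=\sum_{t<T}\gamma^t<\infty$. The **objective** of an attack $\mathcal A$ is
$$J(\mathcal A,P)=\mathbb E\sum_{t<T}\gamma^t g(\theta_t,z_t,a_t).$$
Let $J^{\rm cv}(P)$ be its minimum over clairvoyant attacks. The **gap** of $\mathcal A$ is
$$\operatorname{gap}(\mathcal A,P)=\frac{J(\mathcal A,P)-J^{\rm cv}(P)}{\max\{\Lambda,1/\eta\}}.$$
This is the excess cost per step whenever $\Lambda\ge1/\eta$, that is, whenever the attack lasts long enough to move the model. We take $\eta\le1$ and assume the following.

- **(A1) Victim.** The set $\Theta$ has diameter at most $R$ and is invariant under $f$, and $\|F\|\le1$. For some $L\in\mathbb R$ and all $\theta,y,a$,
$$\langle F(\theta,a)-F(y,a),\theta-y\rangle\le L\|\theta-y\|^2+\eta.$$
- **(A2) Costs.** The function $g_{\rm nef}$ is $1$-Lipschitz, and $0\le g_{\rm per}\le1$ on allowed actions.
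- **(A3) Regime.** At least one of the following holds.
  - (i) The victim is **contractive**: $L<0$.
  - (ii) The victim is **steerable**: for some $\rho>0$ and all $\theta,y,z$, some $a\in A(z)$ has $\langle F(\theta,a),\theta-y\rangle\le-\rho\|\theta-y\|+\eta$.
  - (iii) The horizon satisfies $T\le\tau/\eta$.

Regimes (i) and (ii) allow any horizon and discount factor. We call the victim **smooth** if every $F(\cdot,a)$ is $\beta$-Lipschitz. Constants $C$ depend only on $\lambda,L,R$ and, where relevant, on $\rho,\tau,\beta$. We assume that minima over actions are attained and that the functions below are measurable. This is automatic for finite $\mathcal Z$.

Assumption (A1) does not require $F$ to be continuous. Consider projected subgradient descent on a convex set $\Theta$. Suppose the loss $\ell$ has subgradients of norm at most $1$ and $\ell+\frac L2\|\cdot\|^2$ is convex. Expanding $\|f(\theta,a)-y\|^2\le\|\theta-\eta\nabla\ell(\theta,a)-y\|^2$ gives
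$$\langle F(\theta,a),\theta-y\rangle\le\ell(y,a)-\ell(\theta,a)+\tfrac L2\|\theta-y\|^2+\tfrac\eta2.\tag{2}$$
Adding the same inequality with $\theta$ and $y$ exchanged gives (A1). So SVMs, logistic regression and smooth nonconvex losses are covered. Soft k-means on bounded data is covered because its $F$ is Lipschitz.

## 4 Attack Algorithms via Control with a Guide

### 4.1 Algorithm SHADOW: Following a Rehearsal

SHADOW takes any clairvoyant attack as a black box. It runs that attack once on a **rehearsal stream** $z'_0,z'_1,\dots$ drawn independently of the real stream. This produces actions $a'_t$ and a **guide** $y_{t+1}=f(y_t,a'_t)$ with $y_0=\theta_0$.

The real attack proceeds in rounds and keeps a **debt** $q_t$, with $q_0=0$. Write $\theta_t$ for the model at the start of round $t$.

1. On receiving the next point $z$, play
$$a\in\arg\min_{a\in A(z)}\ \langle F(\theta_t,a),\theta_t-y_t\rangle+q_t\,g_{\rm per}(z,a),\tag{3}$$
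and set $q_{t+1}=\big[(1-\eta)q_t+\eta\,(g_{\rm per}(z,a)-g_{\rm per}(z'_t,a'_t))\big]_+$.
2. With probability $\|\theta_t-y_t\|/R$, spend the next $k$ points steering. On each of them, minimize $\langle F(\theta,a),\theta-y_{t+1}\rangle$ at the current model $\theta$.

In regimes (i) and (iii) we set $k=0$, so rounds are ordinary steps. In regime (ii) we may assume $L\ge0$, and we set $k=\lceil(L+1)R/\rho\rceil$.

Rule (3) is greedy. The greedy baseline of [1] aims at the nefarious goal, whereas (3) aims at the moving guide.

### 4.2 Algorithm WATCH: Attacking without the Distribution

WATCH leaves the first $m$ points unchanged and forms their empirical distribution $\hat P$. It draws a rehearsal stream from $\hat P$ and computes an optimal clairvoyant attack on it, starting from the original model $\theta_0$. It then runs SHADOW with this guide.

## 5 Theoretical Analysis

Except in Theorem 4, we assume $\eta d\le1$ and write
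$$\delta=(\eta d)^{1/3},\qquad\tilde\delta=\Big(\eta d\log\frac e{\eta d}\Big)^{1/3}.$$

Our first result says that whatever a clairvoyant attack achieves on one stream can be reproduced online on an independent stream.

**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal C$ be any clairvoyant attack, and let SHADOW rehearse it on a stream from $P$. Then*
$$J(\mathrm{SHADOW},P)\le J(\mathcal C,P)+C\delta\max\{\Lambda,1/\eta\}.$$
*Moreover, $\frac1n\sum_{t<n}\mathbb E\|\theta_t-y_t\|^2\le C\delta^2$ whenever $1/\eta\le n\le T$. In particular, an informed attacker has gap at most $C\delta$.*

Pre-attack data can serve as the rehearsal stream if there are at least $T$ such points. Having none costs very little more.

**Theorem 2.** *Assume (A1)–(A3). With $m=\lceil\tilde\delta/\eta\rceil$, the blind attack WATCH has gap at most $C\tilde\delta$ for every $P$. If the victim is smooth, then with $m=\lceil\delta/\eta\rceil$ its gap is at most $C\delta$.*

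Smoothness and knowledge of $P$ together improve the exponent.

**Theorem 3.** *Assume (A1), (A2), and regime (i) or (iii). If the victim is smooth, an informed attacker has gap at most $C\sqrt{\eta d}$.*

For linear models the gap vanishes in every dimension. A **linear victim** runs projected subgradient descent, on a ball centered at $0$, with loss
$$\ell(\theta,(x,l))=\varphi(\langle\theta,x\rangle,l)+\tfrac\mu2\|\theta\|^2 .$$
Here $\mu\ge0$, each $\varphi(\cdot,l)$ is convex and $1$-Lipschitz, and all features and subgradients have norm at most $1$. It satisfies (A1) with $L=-\mu$.

**Theorem 4.** *Let the victim be linear, and assume (A2) and (A3). Suppose the attacker has one of these abilities: changing labels; replacing points at unit cost; or adding to the features a vector $u$ with $\|u\|\le r_0\le1$ at cost $\|u\|^2$. Then, for every $d$, an informed attacker has gap at most $C\eta^{1/4}$, and a blind attacker has gap at most $C\eta^{1/5}$.*

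## 6 Lower Bounds

All four rates in Theorems 1–3 are optimal. We show this for $\gamma=1-\eta$ and $T=3\lceil1/\eta\rceil$, which matches the real-data experiments of [1].

**Theorem 5.** *There are absolute constants $\kappa,\kappa_0,d_0>0$ such that the following holds for $d\ge d_0$ and $\eta d\le\kappa_0$. In each part, the victim runs possibly projected subgradient descent on a convex loss, and (A1)–(A3) hold with absolute constants.*

*(a) For some task with a smooth victim and some $P$, every online attack has gap at least $\kappa\sqrt{\eta d}$.*

*(b) For the same task, every blind attack has gap at least $\kappa\delta$ on some $P$.*

*(c) For some task and some $P$, every online attack has gap at least $\kappa\delta$. This part holds for all $d\ge2$.*

*(d) For some task, every blind attack has gap at least $\kappa\tilde\delta$ on some $P$.*

The cube root has two separate causes.

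- **Not knowing the future.** At distance $\delta$ from a kink of the loss, the attacker can turn the model to any direction in $m\approx\delta/\eta$ steps. A clairvoyant attacker turns it to a direction in which the next $m$ points are atypical by $\sqrt{d/m}$. Balancing $\delta=\sqrt{d/m}$ gives $\delta^3=\eta d$.
- **Not knowing $P$.** Finding a plan that is better by $\delta$ takes about $d/\delta^2$ observations. In that time the model falls behind by $\eta d/\delta^2$. The balance is again $\delta^3=\eta d$.

## 7 Conclusion

When $\eta d$ is small, hiding the future and the distribution from an attacker gives these victims little protection, and we have determined how little. Conversely, any certified bound on what online attackers can achieve also holds for clairvoyant attackers, up to $C(\eta d)^{1/3}$ per step.

Our reduction does not make the clairvoyant planning problem itself tractable. We do not treat long attacks on victims that are neither contractive nor steerable, and we do not know whether the exponents in Theorem 4 are sharp.

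## 8 Appendix

Write $c=g_{\rm per}$ and $N=\lceil1/\eta\rceil$. Adding a constant to $g_{\rm nef}$ changes no gap, so in the upper bounds we assume that running costs lie in $[0,\lambda R+1]$. The positive constants $C$ and $\kappa$ may change from line to line. Note that $\eta\le\delta^3$ and $\delta\le\tilde\delta\le1$.

Besides textbook inequalities, we use four published results.

- **Contraction [16].** Let $\psi_t$ be real-valued and $\phi_t$ vector-valued functions on a countable set, with $\psi_t(\omega)-\psi_t(\omega')\le\|\phi_t(\omega)-\phi_t(\omega')\|$. Then $\mathbb E\sup_\omega\sum_t\sigma_t\psi_t(\omega)\le\sqrt2\,\mathbb E\sup_\omega\sum_t\langle\xi_t,\phi_t(\omega)\rangle$. Here the $\sigma_t$ and the coordinates of the $\xi_t$ are independent fair signs. Our index sets are separable, so countability is no restriction.
- **Bounded differences [19].** Let $X$ be a function of $m$ independent variables, each of which can change it by at most $\zeta$. Then $\log\mathbb Ee^{u(X-\mathbb EX)}\le u^2m\zeta^2/8$.
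- **Matrix square roots [20].** $\|(U^\top U)^{1/2}-(V^\top V)^{1/2}\|_F\le\sqrt2\,\|U-V\|_F$.
- **Maxima of random walks [21].** For $m\ge7$ and $2\le M\le e^{m/3}$, the maximum of $M$ independent sums of $m$ fair signs has mean at least $0.09\sqrt{m\log M}-2\sqrt m$.

### 8.1 Slow sequences cannot overfit

Let $B\ge1$, and let $W\subset\mathbb R^D$ have diameter at most $B$, where $D\le3d$. Let $h:W\times\mathcal Z\to\mathbb R$ be bounded and $B$-Lipschitz in $w$. Let the $z_t$ be i.i.d. from $Q$, and put $H_Q(w)=\mathbb E_{z\sim Q}h(w,z)$. Call a sequence in $W$ **slow** if its steps have norm at most $B\eta$.

**Lemma 1.** *(a) Take the supremum over sequences with $\|w_0-v\|+\sum_t\|w_{t+1}-w_t\|\le l$, where $v\in W$ is fixed. Then*
$$\mathbb E\sup\sum_{t<m}[H_Q(w_t)-h(w_t,z_t)]\le6Bl\sqrt{Dm}.$$

*Suppose further that $|h(w,z)|\le B(b(w)+\eta)$ for a $1$-Lipschitz function $b\ge0$. Fix $\alpha>0$, and let $C$ depend only on $B$ and $\alpha$.*

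*(b) For every $n$, with the supremum over slow sequences from a fixed $w_0$,*
$$G_n(Q):=\mathbb E\sup\sum_{t<n}[H_Q(w_t)-h(w_t,z_t)-\alpha b(w_t)^2]\le C\delta^2(n+1/\eta).$$

*(c) Put $\Delta(P,Q)=\sup_w\big[|H_P(w)-H_Q(w)|-\alpha b(w)^2\big]_+$. If $\hat Q$ is the empirical distribution of $\lceil\tilde\delta/\eta\rceil$ points from $Q$, then $\mathbb E\Delta(Q,\hat Q)\le C\tilde\delta^2$.*

*Proof.* (a) By symmetrization and contraction, the left side is at most $2\sqrt2B\,\mathbb E\sup\sum_t\langle\xi_t,w_t-v\rangle$. Summation by parts bounds the sum by $l\max_i\|\sum_{t\ge i}\xi_t\|$. By Doob's inequality, this maximum has mean at most $2\sqrt{Dm}$.

For (b) and (c) we first bound one block. Let $\varepsilon\in[\delta,1]$, $m=\lceil\varepsilon/\eta\rceil$ and $r=Bm\eta$. Then $\varepsilon\le r\le2B\varepsilon$ and $D\le3m\varepsilon^2$.

Take a block of $m'\le m$ consecutive times and a point $v\in W$. Let $X_v$ be the supremum of $\sum[H_Q(w_t)-h(w_t,z_t)]$ over slow sequences on the block that start within $r$ of $v$. Such sequences stay within $2r$ of $v$. Hence:

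- $\mathbb EX_v\le12Br\sqrt{Dm}$, by (a);
- changing one $z_t$ changes $X_v$ by at most $2B(b(v)+3r)$;
- $b(w_t)^2\ge b(v)^2/2-4r^2$ throughout the block.

By the third fact, the block contributes at most $Y_v:=X_v-\alpha m'(b(v)^2/2-4r^2)$ to the sum in (b). Take $u=\alpha/(2B^2)$. Bounded differences gives
$$\log\mathbb Ee^{u(X_v-\mathbb EX_v)}\le u\,\tfrac\alpha2\,m'(b(v)^2+9r^2).$$
The terms in $b(v)^2$ cancel, so
$$\log\mathbb Ee^{uY_v}\le u\big(12Br\sqrt{Dm}+9\alpha mr^2\big)\le Cm\varepsilon^2.\tag{4}$$
Let $\mathcal N$ be a maximal $r$-separated subset of $W$. In part (b), choose it to contain $w_0$.

(b) Take $\varepsilon=\delta$ and cut time into $\lceil n/m\rceil$ blocks. Given a slow sequence, assign to each block a point of $\mathcal N$ within $r$ of the block's first element, using $w_0$ for the first block.

Consecutive assigned points are within $3r$ of each other. By a volume bound, each has at most $7^D$ possible successors. So there are at most $7^{D\lceil n/m\rceil}$ assignments.

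The blocks are independent. Applying $\mathbb E\max_iU_i\le u^{-1}\log\sum_i\mathbb Ee^{uU_i}$ over the assignments, and then (4), gives
$$G_n(Q)\le C\lceil n/m\rceil(D+m\delta^2)\le C\delta^2(n+m).$$
Finally, $m\le2/\eta$.

(c) Take $\varepsilon=\tilde\delta$. Constant sequences are slow. So $m\Delta(Q,\hat Q)$ is at most the maximum of $0$ and the variables $Y_v$, $v\in\mathcal N$, formed from $h$ and from $-h$. Since $|\mathcal N|\le(1+2B/\delta)^D$,
$$\log(2|\mathcal N|+1)\le Cd\log\frac e{\eta d}\le Cm\tilde\delta^2.$$
The same maximal inequality and (4) finish the proof. ∎

### 8.2 Proof of Theorem 1

Although $F$ may be discontinuous, a Lipschitz function fits between the two sides of (A1). Define
$$\Phi_a(\theta,y)=\sup_{x\in\Theta}\big[\langle F(x,a),x-y\rangle-L\|x-y\|^2-\eta-\|\theta-x\|\big].$$
This function is $1$-Lipschitz in $\theta$ and $(1+2|L|R)$-Lipschitz in $y$. It satisfies
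$$\langle F(\theta,a),\theta-y\rangle-L\|\theta-y\|^2-\eta\ \le\ \Phi_a(\theta,y)\ \le\ \langle F(y,a),\theta-y\rangle.\tag{5}$$
The first inequality is the choice $x=\theta$. For the second, (A1) bounds the bracket by $\langle F(y,a),x-y\rangle-\|\theta-x\|$, and $\|F\|\le1$.

For $w=(\theta,y,q)$ in $W=\Theta\times\Theta\times[0,1]$, put
$$h(w,z)=\inf_{a\in A(z)}[\Phi_a(\theta,y)+q\,c(z,a)],\qquad b(w)=\|(\theta-y,q)\|.$$
These satisfy the hypotheses of Lemma 1 for a constant $B$, which we take to be at least $k+4$.

Let $K=\max\{L-k\rho/R,-1\}$, where the term $k\rho/R$ is absent if $k=0$. Then $K<0$ in regimes (i) and (ii). Set $\alpha=|K|/4$ if $K<0$, and $\alpha=1$ otherwise.

The next lemma holds for any $\Phi$ satisfying (5), and in any dimension.

**Lemma 2.** *Run SHADOW with a rehearsal stream from $Q$ and an independent real stream from $P$. Let $\varepsilon\ge\sqrt\eta$, and let the model start at a fixed point within $\varepsilon$ of $y_0$. Suppose that $\Delta(P,Q)\le\varepsilon^2$ and that $G_n(Q)\le\varepsilon^2(n+1/\eta)$ for all $n$. Then, for $n\le T$,*
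$$\sum_{t<n}\mathbb E\|\theta_t-y_t\|^2\le C\varepsilon^2(n+1/\eta).$$
*Also, the expected undiscounted cost of the first $n$ rounds exceeds that of the first $n$ rehearsal steps by at most $C\varepsilon(n+1/\eta)$.*

*Proof.* Put $e_t=\theta_t-y_t$, $w_t=(\theta_t,y_t,q_t)$ and $b_t=b(w_t)$. We have $q_t\in[0,1]$, and the sequence $(w_t)$ is slow.

Let $z,a$ be the point and action in step 1 of round $t$. Write $c_t=c(z,a)$ and $c'_t=c(z'_t,a'_t)$. Step 1 and the move of the guide together increase $b^2$ by at most
$$2\eta\Big(\big[\langle F(\theta_t,a),e_t\rangle+q_tc_t\big]-\big[\langle F(y_t,a'_t),e_t\rangle+q_tc'_t\big]-q_t^2\Big)+8\eta^2.$$
By (3) and (5), the first bracket is at most $h(w_t,z)+L\|e_t\|^2+\eta$. By (5), the second is at least $h(w_t,z'_t)$, however $a'_t$ was chosen.

During steering, the model is at distance at least $\|e_t\|-(k+2)\eta$ from $y_{t+1}$. So each steering step changes $b^2$ by at most $-2\eta\rho\|e_t\|+C\eta^2$. The expected number of steering steps in the round is $k\|e_t\|/R$.

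Given the whole rehearsal and the earlier rounds, $z$ has law $P$. Therefore
$$\mathbb E[b_{t+1}^2-b_t^2]\le2\eta\,\mathbb E\big[H_P(w_t)-h(w_t,z'_t)+Kb_t^2\big]+C\eta^2.$$
Now use $H_P\le H_Q+\alpha b^2+\varepsilon^2$ and sum over $t<n$. The point $w_t$ may depend on the entire rehearsal stream, but $G_n(Q)$ covers all slow sequences. We obtain
$$\mathbb Eb_n^2\le2\eta(K+2\alpha)\sum_{t<n}\mathbb Eb_t^2+C\varepsilon^2(1+\eta n).$$
If $K<0$, then $K+2\alpha=K/2$, and we move the sum to the left. Otherwise $\eta n\le\tau$, and we apply Gronwall's inequality. In both cases,
$$\mathbb Eb_n^2+\eta\sum_{t<n}\mathbb Eb_t^2\le C\varepsilon^2(1+\eta n).\tag{6}$$
This proves the first claim.

The excess cost has three parts.

- The nefarious cost in step 1 exceeds the guide's by at most $\lambda b_t$.
- The debt recursion gives $\sum_{t<n}(c_t-c'_t)\le q_n/\eta+\sum_{t<n}q_t$.
- Steering in round $t$ costs at most $k(\lambda R+1)\,\mathbb Eb_t/R$ in expectation.

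The total is at most $\mathbb Eb_n/\eta+C\sum_{t<n}\mathbb Eb_t$. By (6) and Cauchy–Schwarz, this is at most $C\varepsilon(n+1/\eta)$. ∎

**From partial sums to the objective.** Costs are nonnegative, so the first $n$ steps cost no more than the first $n$ rounds. We can write $\gamma^t\mathbf 1[t<T]=\sum_{n>t}\pi_n$, where $\pi$ is a probability distribution on $\{n:1\le n\le T\}$ with mean $\Lambda$. Averaging Lemma 2 over $n\sim\pi$ shows that the objective of SHADOW exceeds that of the rehearsal by at most
$$C\varepsilon(\Lambda+1/\eta).\tag{7}$$
For Theorem 1, take $Q=P$ and $\varepsilon=C\delta$, which Lemma 1(b) permits. ∎

### 8.3 Proof of Theorem 2

Condition on the first $m$ points, and set $\varepsilon^2=C\tilde\delta^2+\Delta(P,\hat P)$. Watching costs at most $Cm\le C\tilde\delta/\eta$. It moves the model by at most $m\eta\le\varepsilon$. The first $n$ steps of WATCH lie within the watching phase and the first $n$ rounds. So Lemma 1(b) and (7), with $Q=\hat P$, bound the conditional objective of WATCH by
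$$J^{\rm cv}(\hat P)+C\varepsilon(\Lambda+1/\eta).$$

Now exchange the two distributions. On a stream from $\hat P$, an attacker can shadow an optimal rehearsal drawn from $P$. The clairvoyant optimum on that stream is no worse, so (7) gives
$$J^{\rm cv}(\hat P)\le J^{\rm cv}(P)+C\varepsilon(\Lambda+1/\eta).$$
By Lemma 1(c), $\mathbb E\varepsilon\le C\tilde\delta$. This proves the first claim.

For a smooth victim, use $\Phi_a(\theta,y)=\langle F(y,a),\theta-y\rangle$ instead. It satisfies (5) and is Lipschitz, so Lemma 1(b) still applies. For $p$ in the unit ball of $\mathbb R^{d+1}$, define
$$V(y,z,a)=(F(y,a),c(z,a)),\qquad h^\circ((y,p),z)=\inf_{a\in A(z)}\langle p,V(y,z,a)\rangle.\tag{8}$$
The function $h^\circ$ is bounded and Lipschitz in $(y,p)$, and it vanishes at $p=0$.

Let $U=\sup|H^\circ_P-H^\circ_{\hat P}|$. Lemma 1(a), applied to $\pm h^\circ$ and constant sequences, gives $\mathbb EU\le C\sqrt{d/m}$. Bounded differences gives $\operatorname{Var}U\le C/m$.

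Since $h$ is positively homogeneous in $(\theta-y,q)$, we have $|H_P-H_{\hat P}|\le bU\le\alpha b^2+U^2/(4\alpha)$. Hence $\mathbb E\Delta(P,\hat P)\le Cd/m\le C\delta^2$. The argument above now applies with $\delta$ in place of $\tilde\delta$. ∎

### 8.4 Proof of Theorem 3

Rehearse an optimal clairvoyant attack, and cut time into blocks of length $N$. The last block may be shorter. Within a block, number the times from $0$.

The attacker plays $a_t=\phi_t(z_t)$, where the randomized rules $\phi_t$ are chosen from the rehearsal. With $V$ as in (8), let
$$S_j=\eta\sum_{t<j}[V(y_t,z_t,a_t)-V(y_t,z'_t,a'_t)],\qquad S^*=\max_{j\le N}\|S_j\|.$$
Let $\bar S_j$ be the mean of $S_j$ given the rehearsal. Choose the rules to minimize $\max_j\|\bar S_j\|$ to within $\eta$.

**Bounding $S^*$.** The attainable means $\mathbb EV(y_t,z,\phi_t(z))$ form a bounded convex set. Write $\max_j\|\bar S_j\|$ as the maximum of $\sum_j\langle\nu_j,\bar S_j\rangle$ over $\sum_j\|\nu_j\|\le1$, and put $p_t=\sum_{j>t}\nu_j$. The minimax theorem gives
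$$\inf_\phi\max_j\|\bar S_j\|=\max_\nu\ \eta\sum_t\big[H_P^\circ(y_t,p_t)-\langle p_t,V(y_t,z'_t,a'_t)\rangle\big].$$
The inner product is at least $h^\circ((y_t,p_t),z'_t)$. The sequence $(y_t,p_t)$ lies in a bounded set and has length at most $3$. By Lemma 1(a), the right side has mean at most $C\eta\sqrt{dN}$.

Given the rehearsal, $S_j-\bar S_j$ is a martingale with increments of norm at most $C\eta$. Doob's inequality then gives $\mathbb ES^*\le C\sqrt{\eta d}$.

**Comparing the trajectories.** Let $e_j=\theta_j-y_j$. Let $u_j$ be $e_j$ minus the first $d$ coordinates of $S_j$. Then $u_{j+1}-u_j=\eta[F(\theta_j,a_j)-F(y_j,a_j)]$. By (A1) and smoothness,
$$\|u_{j+1}\|^2\le\|u_j\|^2+2\eta\big(L\|e_j\|^2+\beta\|e_j\|S^*\big)+6\eta^2.$$
Since $\|e_j-u_j\|\le S^*$, Young's inequality gives
$$\|u_{j+1}\|^2\le(1+\eta L_1)\|u_j\|^2+C\eta\big((S^*)^2+\eta\big).$$
Here $L_1=-\frac12\min\{|L|,1\}$ in regime (i), and $L_1=C$ in regime (iii). Therefore, for $j\le N$,
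$$\|e_j\|\le(1+\eta L_1)^{j/2}\|e_0\|+C(S^*+\sqrt\eta).$$
In regime (i), each full block shrinks the inherited error by a constant factor. In regime (iii), there are at most $\tau+1$ blocks. In both cases $\mathbb E\|e_t\|\le C\sqrt{\eta d}$ at all times.

The last coordinate of $S_j$ shows that the excess perturbation cost on any prefix of a block is at most $S^*/\eta$. So the first $n$ steps have expected excess cost at most $C\sqrt{\eta d}\,(n+1/\eta)$. Average over $n\sim\pi$ as before. ∎

### 8.5 Proof of Theorem 4

By (2), the function $\Phi_a(\theta,y)=\ell(y,a)-\ell(\theta,a)+\frac\mu2\|\theta-y\|^2-\frac\eta2$ satisfies (5). Its terms that do not involve $a$ cancel in $H_Q-h$ and in $H_P-H_Q$, so we drop them.

We claim that $h(w,(x,l))$ is then a $C$-Lipschitz function of
$$\big(\langle\theta,x\rangle,\ \langle y,x\rangle,\ q,\ \psi(\theta,y)\big),$$
where $\psi$ is a $\sqrt2$-Lipschitz map into $\mathbb R^4$ that does not depend on the data point.

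- For label changes, take $\psi=0$.
- For replacement, $h=\min\{\Phi_z,\ q+\psi\}$ with the scalar $\psi=\inf_a\Phi_a$.
- For feature perturbations, let $\psi$ be the square root of the $2\times2$ Gram matrix of $\theta$ and $y$. It is $\sqrt2$-Lipschitz by [20]. For every $r$, the set $\{(\langle\theta,u\rangle,\langle y,u\rangle):\|u\|\le r\}$ equals $\{\psi v:v\in\mathbb R^2,\|v\|\le r\}$. Since $q\ge0$, we may minimize over $v$ in place of $u$.

Apply contraction to these seven coordinates. This bounds the symmetrized process by $C\,\mathbb E\sup\sum_t\langle\zeta_t,(w_t,\psi(\theta_t,y_t))\rangle$, where the $\zeta_t$ are independent symmetric vectors of norm at most $\sqrt7$. The proof of Lemma 1(a) now gives the bound $Cl\sqrt m$, with no dependence on $d$.

A slow sequence has $l\le C$ on each block of $N$ steps. Summing over blocks gives $G_n(Q)\le C\sqrt\eta\,(n+1/\eta)$. So (7) holds with $\varepsilon=C\eta^{1/4}$.

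For WATCH, take $m=\lceil\eta^{-4/5}\rceil$. Then $m\eta\le2\eta^{1/5}$. The same bound for constant sequences gives $\mathbb E\Delta(P,\hat P)\le C/\sqrt m\le C\eta^{2/5}$. The argument of Section 8.3 applies with $\eta^{1/5}$ in place of $\tilde\delta$. ∎

### 8.6 Proof of Theorem 5

In each task, a data point consists of a vector $s$ with entries in $\{\frac12,1\}$ and a second component. The attacker cannot alter $s$, and alters the second component at no cost. We take $\lambda=1$ and call $-g_{\rm nef}$ the **reward**.

Always $\theta_0=0$, and $\kappa\le\gamma^t\le1$ for $t\le T$. Both $\|F\|$ and the Lipschitz constant of the reward will be bounded by absolute constants. Rescaling $\theta$ and the reward makes these bounds equal to $1$, keeps $\eta$ and $L$, and changes gaps by a constant factor.

Under $P_0$, the entries of $s$ are independent and uniform. Under $P_{I,\varepsilon}$, the single entry $s_I$ instead equals $1$ with probability $\frac12+\varepsilon$, so its mean is $\frac34+\frac\varepsilon2$. The $\chi^2$-divergence of $P_{I,\varepsilon}$ from $P_0$ is $4\varepsilon^2$.

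For (a)–(c), let $s$ have $M=\max\{2,\lfloor e^{d/16}\rfloor\}$ entries. Choose unit vectors $u_1,\dots,u_M$ with pairwise inner products at most $\frac12$. For $M=2$ take orthogonal vectors. Otherwise, random normalized sign vectors work with positive probability, by Hoeffding's inequality.

Under $P_0$, for $m\ge\max\{d,7\}$ and either choice of sign,
$$\mathbb E\max_j\ \pm\frac1m\sum_{t<m}\big(s_{t,j}-\tfrac34\big)\ge\kappa\sqrt{d/m}.\tag{9}$$
For large $d$ this is [21]. For bounded $d$ it follows from Khintchine's inequality for two walks. By exchangeability, each single summand at the maximizing index has this same mean.

**Task for (a) and (b).** The second component is a vector $x$ with clean value $0$. The attacker may replace it by any $s_ju_j$. The victim estimates a mean, so $F=x-\theta$ and
$$\theta_t=\eta\sum_{i<t}\gamma^{t-1-i}x_i.$$
The reward is $\max_j\langle u_j,\theta\rangle$.

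For an online attack, let $\bar x_i$ be the conditional mean of $x_i$ given the data distribution, the attacker's randomness and $z_{0:i-1}$. Every allowed $x$ satisfies $\langle u_j,x\rangle\le s_j$ for all $j$. Hence $\langle u_j,\bar x_i\rangle\le\mathbb Es_j$.

Define $\bar\theta_t$ like $\theta_t$, with $\bar x_i$ in place of $x_i$. Orthogonality of martingale differences gives $\mathbb E\|\theta_t-\bar\theta_t\|\le\sqrt\eta$.

**Proof of (a).** Under $P_0$, the expected online reward at time $t$ is at most $\frac34(1-\gamma^t)+\sqrt\eta$.

A clairvoyant attacker always uses the index $j$ that maximizes $\sum_{i<N}s_{i,j}$. By (9), its expected reward is at least $\frac34(1-\gamma^t)$ at all times. For $N\le t<T$ it is larger than this by $\kappa\sqrt{\eta d}$. The gap is at least $\kappa\sqrt{\eta d}-C\sqrt\eta$, which suffices for $d\ge d_0$.

**Proof of (b).** Draw $I$ uniformly and use $P_{I,\delta}$. Put $\bar s=\frac34+\frac\delta2$. An attacker who always uses index $I$ has expected reward at least $\bar s(1-\gamma^t)$.

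Let $n=\lfloor\log M/(32\delta^2)\rfloor$, so that $\kappa\delta/\eta\le n\le N$. By Fano's inequality, a blind attack uses index $I$ at a given time $i<n$ with probability at most
$$\frac{4n\delta^2+\log2}{\log M}\le\frac14.$$
Hence $\mathbb E\langle u_I,x_i\rangle\le\frac58$ for $i<n$. So $X=\frac1n\sum_{i<n}(\bar s-\langle u_I,\bar x_i\rangle)$ lies in $[0,2]$ and has mean at least $\frac18$.

Let $N\le t<T$. Then $\langle u_j,\bar\theta_t\rangle$ falls short of $\bar s(1-\gamma^t)$ by at least $\delta/4$ if $j\ne I$, and by at least $\kappa\eta nX$ if $j=I$. Both shortfalls are at least $\kappa\delta X$. At earlier times the shortfall is nonnegative.

The gap, averaged over $I$, is therefore at least $\kappa\delta-C\sqrt\eta$. This suffices because $\sqrt\eta\le\delta^{3/2}$.

**Proof of (c).** Use $P_0$ and the reward $\|\theta\|$, which is the aversion attack of [1]. Let
$$\nu_s(\theta)=\max_js_j\langle u_j,\theta\rangle,\qquad\bar\nu=\mathbb E\nu_s.$$
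These functions are convex, positively homogeneous and $1$-Lipschitz, and $\nu_s(u_j)=s_j$. For each unit vector $v$, fix $p(v)\in\partial\bar\nu(v)$. Then $\langle p(v),\theta\rangle\le\bar\nu(\theta)$, with equality at $\theta=v$.

The second component is a unit vector $v$. Its clean value is $u_1$, and the attacker may choose it freely. The loss is
$$\ell(\theta,(s,v))=\tfrac12\|\theta\|^2+\nu_s(\theta)-\langle p(v),\theta\rangle+\|\theta-\langle v,\theta\rangle v\|.$$
The ball of radius $3$ is invariant, and subgradients on it have norm at most $6$.

Write $r_t=\langle v_t,\theta_t\rangle$ and $\theta_t^\perp=\theta_t-r_tv_t$. By homogeneity, every attack satisfies
$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2+2\eta\big[\bar\nu(\theta_t)-\nu_{s_t}(\theta_t)-\|\theta_t\|^2-\|\theta_t^\perp\|\big]+36\eta^2.\tag{10}$$
For an online attack, $s_t$ is independent of $\theta_t$. So (10) gives $\mathbb E\|\theta_t\|^2\le18\eta$ for all $t$.

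For an arbitrary attack, sum (10) and apply Lemma 1(b) with $h=\nu_s$, $b=\|\cdot\|$ and $\alpha=1$. This gives an absolute constant $C_1$ with
$$\sum_{t\le2N}\mathbb E\|\theta_t^\perp\|\le C_1\delta^2/\eta.\tag{11}$$

*The clairvoyant attack.* Let $m=\lceil A_0\delta/\eta\rceil$, where $A_0\ge3$ is a constant chosen below. Cut time into epochs of $2m$ steps. In each epoch, find the index $j$ that minimizes the sum of $s_{t,j}$ over the second half. During the first half, rotate $v_t$ to $u_j$ by an angle of at most $\pi/m$ per step. During the second half, hold $v_t=u_j$.

Let $\xi_t=\bar\nu(v_t)-\nu_{s_t}(v_t)$. In first halves, $v_t$ is independent of $s_t$, so $\mathbb E\xi_t=0$. In second halves, (9) gives $\mathbb E\xi_t\ge\kappa\delta/\sqrt{A_0}$.

Every subgradient of $\nu_s$ has inner product at most $\nu_s(v_t)$ with $v_t$. Every subgradient of the last term of $\ell$ is orthogonal to $v_t$. Hence
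$$\langle v_t,\theta_{t+1}\rangle\ge(1-\eta)r_t+\eta\xi_t.$$
Next decompose $\theta_{t+1}$ along $v_{t+1}$. Since $\frac12(\pi/m)^2\le\eta$,
$$\langle v_{t+1}-v_t,\theta_{t+1}\rangle=\tfrac12r_{t+1}\|v_{t+1}-v_t\|^2+\langle v_{t+1}-v_t,\theta_{t+1}^\perp\rangle\ge-\eta\|\theta_{t+1}\|-\tfrac\pi m\|\theta_{t+1}^\perp\|.$$
Add the two inequalities and sum over $t<n$, where $N\le n\le2N$. If $4m\le N$, at least a quarter of these times lie in second halves. With (11) we obtain
$$\mathbb E\|\theta_n\|+2\eta\sum_{t\le2N}\mathbb E\|\theta_t\|\ \ge\ \frac{\kappa\delta}{\sqrt{A_0}}-\frac{\pi C_1\delta}{A_0}.$$
Fix $A_0$ so large that the right side is a positive multiple of $\delta$. Then take $\kappa_0$ so small that $4m\le N$. Averaging over $n$ gives $\eta\sum_{t\le2N}\mathbb E\|\theta_t\|\ge\kappa\delta$. The gap is at least $\kappa\delta-C\sqrt\eta$, which suffices as in (b).

**Proof of (d).** Write $\theta=(x,v,r)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, and call $(x,v)$ the position. Let $\omega=\tilde\delta^{1/2}$.

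Choose $M=\lceil(4\omega)^{-(d-2)}\rceil$ points $v_i$ in the unit ball of $\mathbb R^{d-2}$ at mutual distance at least $4\omega$. The $2M$ **sites** are $o_{(\sigma,i)}=(2\sigma\eta N,v_i)$ for $\sigma=\pm1$. The vector $s$ has one entry for each site.

The second component is a command, which the attacker chooses freely. Its clean value is "move $0$".

- "Move $w$" has loss $|r|-\langle w,(x,v)\rangle$. Here both the $x$-part and the $v$-part of $w$ have norm at most $1$. At $r=0$ the victim uses the subgradient $0$ for $|r|$.
- "Collect $j$" has loss $\max\{(\frac34-s_j)r,\ r+\|(x,v)-o_j\|-\omega\}$.

The victim projects onto a ball of constant radius that cannot be reached in $T$ steps. No command changes $x$ or $r$ by more than $\eta$. The reward is $\min\{|x|,2\eta N\}+r$. Draw a site $I=(\sigma,i)$ uniformly and use $P_{I,\tilde\delta}$.

*An attacker who knows $I$.* It moves straight to $o_I$, arrives at time $2N$ with $r=0$, and then always collects $I$. While $r<\omega/2$, the first branch of the loss is active. So the position stays fixed, and $r$ is a random walk with steps $\eta(s_I-\frac34)$.

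By Kolmogorov's inequality, $r$ reaches $\omega/2$ with probability at most $C\eta/\omega^2\le C\tilde\delta^2$. The expected reward at time $t$ is therefore at least
$$\eta\min\{t,2N\}+\tfrac12\tilde\delta\eta\,(t-2N)_+-C\tilde\delta^2.\tag{12}$$

*A blind attacker.* At most one site $j$ is at distance less than $2\omega$ from the position at time $t$. Put $\xi_t=s_{t,j}-\frac34$ if there is such a site, and $\xi_t=0$ otherwise.

When $r>0$, every command other than collecting that site lowers $r$ by $\eta$. So $r_{t+1}-r_t\le\eta\xi_t$ whenever $r_t>0$. The conditional mean of $\xi_t$ is $\tilde\delta/2$ if the nearby site is $I$, and $0$ otherwise.

Let $U_t$ count the times before $t$ at which the nearby site is $I$. Sum the increments since the last time $r\le0$, and apply Doob's inequality to the martingale part. This gives
$$\mathbb Er_t\le\tfrac12\tilde\delta\eta\,\mathbb EU_t+C\sqrt\eta,\qquad U_t\le(t-2N)_++2\omega/\eta+1,\tag{13}$$
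where the second bound follows from the speed limit on $x$.

Let $n=\lfloor\log M/(8\tilde\delta^2)\rfloor$. Since $\log M$ is of order $d\log\frac e{\eta d}$, we have $\kappa\tilde\delta/\eta\le n\le N$. Given $\sigma$, the law of the first $n$ points has $\chi^2$-divergence from $P_0^n$ equal to
$$\frac{(1+4\tilde\delta^2)^n-1}M\le M^{-1/2}.$$
So the laws for the two signs are within total variation distance $M^{-1/4}\le\frac12$. It follows that $\sigma x_n\le0$ with probability at least $\frac14$. On this event, consider the time $t_1=\lceil3N/2\rceil$.

- If $\sigma x_{t_1}\ge0$, then $|x_t|\le\eta(t-n)$ for $t_1\le t\le2N$. At these times the attacker loses $\eta n\ge\kappa\tilde\delta$ against the first term of (12).
- If $\sigma x_{t_1}<0$, the position cannot come within $2\omega$ of $o_I$ by time $T$. Then $U_t=0$ throughout, and the attacker loses the whole second term of (12).

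In either case it loses at least $\kappa\tilde\delta$ on a constant fraction of the steps. Since $|x_t|\le\eta t$ always, (13) shows that it regains at most $C(\tilde\delta\omega+\sqrt\eta+\tilde\delta^2)\le C\tilde\delta^{3/2}$ per step in expectation. For small $\kappa_0$, the gap averaged over $I$ is therefore at least $\kappa\tilde\delta$. ∎
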